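\documentclass[envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\KLM}{\boldsymbol{KLM}_{EQ}}
\newcommand{\Logic}{\Lambda_{HMS}}
\newcommand{\thy}{\mathrm{th}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}

\begin{document}
\title{Awareness Logic: A Short Completeness Proof for Kripke Lattice
Models with Equivalence Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Belardinelli and Rendsvig state that the awareness logic of Heifetz,
Meier and Schipper (HMS) is sound and strongly complete for Kripke
lattice models with equivalence relations. Their argument transforms
HMS' canonical model. We give a short, direct proof, reading the
logic's rule RK so that it allows an empty conjunction. The proof turns
on one equation under which a set of theories is a Kripke lattice
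model. The same equation shows that each state of an HMS model is
matched, formula for formula, in a Kripke lattice model with
equivalence relations. This repairs a step in the original argument
and yields HMS' own completeness theorem as a corollary.
\end{abstract}

\section{Introduction}

An agent may fail to know a fact because her evidence leaves it open,
or because it has never occurred to her. Logics of awareness tell these
cases apart. Fagin and Halpern \cite{FH88} do so by listing, at each
world of a Kripke model, the formulas an agent is aware of. Heifetz,
Meier and Schipper (HMS) \cite{HMS06} use a lattice of state-spaces of
varying expressive power, and axiomatize its logic $\Logic$ in
\cite{HMS08}. Belardinelli and Rendsvig \cite{BR20} propose \emph{Kripke
lattice models}, which hold one copy of a Kripke model for each set of
atoms. Their main theorem is that $\Logic$ is sound and strongly
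complete for the class $\KLM$ of such models with equivalence relations.
They derive it from an equivalence between $\KLM$ and HMS models.

That route is long. One builds HMS' canonical model, verifies that it is
an HMS model, transforms it, verifies that the result is in $\KLM$, and
shows that satisfaction is preserved. Soundness takes a second
transformation. The route also has a gap, as the first transformation
need not give symmetric relations (Remark~\ref{rem:gap}).

Other routes may be assembled from the literature, since $\KLM$
corresponds to a class of Fagin-Halpern models \cite{BR21}. For that
class, Halpern and R\^ego \cite[Cor.~3.4]{HR08} obtain completeness of a
system equivalent to $\Logic$, again from HMS' theorem and a
transformation. Halpern \cite{H01} and Halpern and R\^ego
\cite[Thm.~4.3]{HR13} prove completeness for other systems, whose axioms
would have to be derived in $\Logic$ and whose models would have to be
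translated.

\medskip
This paper proves the theorem directly, assuming only propositional
logic and Lindenbaum's lemma. Worlds are theories, each in its own
sublanguage. Two worlds are related for an agent when she knows the same
formulas in both, and she is aware of the atoms occurring in those
formulas. The result is in $\KLM$ by construction, so one thing remains
to check: \emph{what the agent knows at a world is the intersection of
its equivalence class}. For $\Logic$, this takes two short derivations.
No HMS model is built, no model is transformed, and the usual inductive
derivation that awareness is generated by atoms is not needed. The same
check, made for the states of an HMS model, gives the harder half of the
model equivalence.

Several ingredients are borrowed. Maximal consistent sets in
sublanguages serve as states in \cite{MR99,HMS08}, and as worlds of a
single relational model in \cite{HR13}, the construction closest to
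ours. Relating worlds that agree on what is known is the textbook
treatment of S5. Halpern and R\^ego already take the states of \emph{all}
spaces of an HMS model as worlds \cite[Thm.~3.2]{HR08}, and read
awareness as knowledge of a tautology \cite[Prop.~5.1]{HR13}. Our
contribution is the reduction of both results to one equation, and its
short verification.

Sections \ref{sec:hms} and \ref{sec:klm} recall the two kinds of models.
Section~\ref{sec:lang} gives their semantics and the construction from
theories. Section~\ref{sec:equiv} applies it to model equivalence and
Section~\ref{sec:logic} to completeness. Section~\ref{sec:end}
concludes. A reader who wants only the main theorem may skip Sections
\ref{sec:hms}, \ref{sec:hmssem} and~\ref{sec:equiv}.

\smallskip
We fix non-empty sets $Ag$ of agents and $At$ of atoms, the first finite
and the second countable.

\section{HMS Models}\label{sec:hms}

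We use the definitions of \cite{HMS06,HMS08} in the form given in
\cite{BR20}. In particular, the lattice is arbitrary: its spaces need
not be indexed by sets of atoms.

\begin{definition}
An \textbf{unawareness frame} consists of the following.

A complete lattice $(\mathcal S,\preceq)$ of disjoint, non-empty
\textbf{state-spaces}, with $|S|\le|S'|$ whenever $S\preceq S'$. Their
union is $\Omega$, and $S(s)$ is the space containing $s$.

Surjective \textbf{projections} $r^{S'}_S:S'\to S$ for $S\preceq S'$,
with $r^S_S$ the identity and $r^{S''}_S=r^{S'}_S\circ r^{S''}_{S'}$.
Write $s_S$ and $D_S$ for the projections to $S$ of a state and a set.
For $D\subseteq S$, let
$D^\uparrow=\{s\in\Omega: S\preceq S(s)\text{ and }s_S\in D\}$.

For each $a\in Ag$, a map $\Pi_a:\Omega\to2^\Omega$ such that for all
$s\in\Omega$:
\begin{description}
\item[Conf] $\Pi_a(s)\subseteq S$ for some $S\preceq S(s)$.
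\item[Gref] $s\in\Pi_a(s)^\uparrow$.
\item[Stat] If $t\in\Pi_a(s)$, then $\Pi_a(t)=\Pi_a(s)$.
\item[PPI] If $S\preceq S(s)$, then
$\Pi_a(s)^\uparrow\subseteq\Pi_a(s_S)^\uparrow$.
\item[PPK] If $S\preceq S'\preceq S(s)$ and $\Pi_a(s)\subseteq S'$, then
$\Pi_a(s)_S=\Pi_a(s_S)$.
\end{description}
\end{definition}

\begin{definition}
An \textbf{event} with \textbf{base} $S$ is a pair $(D^\uparrow,S)$ with
$D\subseteq S$. Membership and inclusion refer to its first component.
Put
\begin{align*}
\neg(D^\uparrow,S)&=((S\setminus D)^\uparrow,\,S),\\
(D_1^\uparrow,S_1)\wedge(D_2^\uparrow,S_2)
 &=(D_1^\uparrow\cap D_2^\uparrow,\,\sup\{S_1,S_2\}),\\
\boldsymbol K_a(D^\uparrow,S)
 &=(\{s\in\Omega:\Pi_a(s)\subseteq D^\uparrow\},\,S).
\end{align*}
An \textbf{HMS model} $\mathsf M$ is an unawareness frame with an event
$V_{\mathsf M}(p)$ for each $p\in At$.
\end{definition}

\begin{remark}\label{rem:events}
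As projections compose, conjunctions of events are events, and an event
that includes a subset $C$ of some space includes $C^\uparrow$. Also
$\boldsymbol K_a(D^\uparrow,S)$ is an event \cite{HMS06}. For if
$\Pi_a(s)\subseteq D^\uparrow$, then by Gref and Conf, $\Pi_a(s)$ is a
non-empty subset of a space between $S$ and $S(s)$, so
$\Pi_a(s_S)\subseteq D$ by PPK. Conversely, if $S\preceq S(s)$ and
$\Pi_a(s_S)\subseteq D$, then $\Pi_a(s)\subseteq D^\uparrow$ by PPI.
\end{remark}

\section{Kripke Lattice Models and Awareness Sets}\label{sec:klm}

The models of \cite{BR20} pair each world with each possible vocabulary.

\begin{definition}
Let $(W,R,V)$ be a Kripke model: $W\neq\emptyset$, $R_a\subseteq W^2$
for $a\in Ag$, and $V:At\to2^W$. For $X\subseteq At$, write $w_X$ for the
\textbf{point} $(w,X)$, and let $W_X=\{w_X:w\in W\}$. Put
$I_a(w)=\{v:wR_av\}$ and $I_a(w_X)=\{v_X:wR_av\}$.

A \textbf{Kripke lattice model} $\mathsf K$ adds, for each $a\in Ag$, a
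map $\pi_a$ from points to points such that:
\begin{description}
\item[D] $\pi_a(w_X)=w_Y$ for some $Y\subseteq X$.
\item[II] If $\pi_a(w_X)=w_Y$, then $\pi_a$ maps $I_a(w_Y)$ into itself.
\item[NS] If $\pi_a(w_X)=w_Z$ and $Y\subseteq X$, then
$\pi_a(w_Y)=w_{Y\cap Z}$.
\end{description}
$\KLM$ is the class of such models in which each $R_a$ is an equivalence
relation.
\end{definition}

In $\KLM$, the three conditions just attach a set of atoms to each
equivalence class. This fact and Lemma~\ref{lem:top} are in essence the
link to Fagin-Halpern models found in \cite{BR21}.

\begin{lemma}\label{lem:alpha}
Let $R_a$ be an equivalence relation. Then $\pi_a$ satisfies D, II and
NS iff there is a map $\alpha_a:W\to2^{At}$, constant on $R_a$-classes,
such that $\pi_a(w_X)=w_{X\cap\alpha_a(w)}$ for all $w$ and $X$.
\end{lemma}

\begin{proof}
Given $\pi_a$, use D to define $\alpha_a$ by
$\pi_a(w_{At})=w_{\alpha_a(w)}$. NS gives the formula for $\pi_a$. If
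$wR_av$ and $Y=\alpha_a(w)$, then II gives $Y\cap\alpha_a(v)=Y$. So
$\alpha_a(w)\subseteq\alpha_a(v)$, with equality by symmetry.

Given $\alpha_a$, D and NS are immediate. II holds as $\pi_a$ fixes
$v_{X\cap\alpha_a(w)}$ whenever $wR_av$.\qed
\end{proof}

\section{Language, Semantics and Models from Theories}\label{sec:lang}

The language has explicit knowledge as its only modality. Awareness is
an abbreviation, as in \cite{MR99,HMS08}.

\begin{definition}
The language $\Lang$ is given by
\[
\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_a\varphi
\qquad(p\in At,\ a\in Ag),
\]
with $A_a\varphi:=K_a\varphi\vee K_a\neg K_a\varphi$. For a formula or a
set of formulas, $At(\cdot)$ is the set of atoms occurring in it. Let
$\Lang_X=\{\varphi\in\Lang:At(\varphi)\subseteq X\}$.

A \textbf{theory over} $X$ is a set $w\subseteq\Lang_X$ with $\top\in w$
such that for all $\varphi,\psi\in\Lang_X$, $\neg\varphi\in w$ iff
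$\varphi\notin w$, and $\varphi\wedge\psi\in w$ iff $\varphi,\psi\in w$.
Then $X=At(w)$. The \textbf{knowledge} of $a$ in $w$ is
$k_a(w)=\{\varphi:K_a\varphi\in w\}$.
\end{definition}

In either semantics below, $\thy(x)$ is the set of formulas satisfied at
a state or point $x$.

\subsection{Satisfaction in HMS Models}\label{sec:hmssem}

\begin{definition}
In an HMS model $\mathsf M$, let $\sem\top=(\Omega,\min\mathcal S)$,
$\sem p=V_{\mathsf M}(p)$, $\sem{\neg\varphi}=\neg\sem\varphi$,
$\sem{\varphi\wedge\psi}=\sem\varphi\wedge\sem\psi$ and
$\sem{K_a\varphi}=\boldsymbol K_a\sem\varphi$. Write
$\mathsf M,s\vDash\varphi$ iff $s\in\sem\varphi$.
\end{definition}

Let $X_s$ be the set of atoms whose events have base $\preceq S(s)$. The
base of $\sem\varphi$ is the supremum of the bases of its atoms, so it
is $\preceq S(s)$ iff $\varphi\in\Lang_{X_s}$. Hence $\thy(s)$ is a
theory over $X_s$. The clause for knowledge reads
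\begin{equation}\label{eq:hms}
k_a(\thy(s))=\bigcap\{\thy(t):t\in\Pi_a(s)\}.
\end{equation}

\subsection{Satisfaction in Kripke Lattice Models}

\begin{definition}
In a Kripke lattice model, $w_X$ satisfies no formula outside $\Lang_X$.
For formulas in $\Lang_X$, the clauses for $\top$, $\neg$ and $\wedge$
are classical, and
\begin{align*}
w_X\Vdash p&\quad\text{iff}\quad w\in V(p),\\
w_X\Vdash K_a\varphi&\quad\text{iff}\quad
x\Vdash\varphi\text{ for all }x\in I_a(\pi_a(w_X)).
\end{align*}
We abbreviate $w_{At}\Vdash\varphi$ by $w\Vdash\varphi$.
\end{definition}

Thus $\thy(w_X)$ is a theory over $X$. The top of the lattice, where
satisfaction is two-valued, determines the rest:

\begin{lemma}\label{lem:top}
In a model from $\KLM$, $w_X\Vdash\varphi$ iff $\varphi\in\Lang_X$ and
$w\Vdash\varphi$. Moreover,
\begin{equation}\label{eq:K}
w\Vdash K_a\psi\quad\text{iff}\quad At(\psi)\subseteq\alpha_a(w)
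\text{ and }v\Vdash\psi\text{ for all }v\in I_a(w).
\end{equation}
\end{lemma}

\begin{proof}
By induction on $\varphi$. Only $\varphi=K_a\psi$ is not immediate. By
Lemma~\ref{lem:alpha}, the induction hypothesis and
$I_a(w)\neq\emptyset$, we have $w_X\Vdash K_a\psi$ iff
$At(\psi)\subseteq X\cap\alpha_a(w)$ and $v\Vdash\psi$ for all
$v\in I_a(w)$. The case $X=At$ is \eqref{eq:K}, and comparing the
general case with it gives the first claim.\qed
\end{proof}

\subsection{Coherent Sets of Theories}

Any non-empty set of theories carries a Kripke lattice model. The
theories may be over different sets of atoms.

\begin{definition}
For a non-empty set $W$ of theories, $\mathsf K(W)$ is the model with
worlds $W$ and
\[
wR_av\text{ iff }k_a(w)=k_a(v),\qquad
\alpha_a(w)=At(k_a(w)),\qquad
V(p)=\{w:p\in w\}.
\]
Call $W$ \textbf{coherent} if for all $w\in W$ and $a\in Ag$,
\begin{equation}\label{eq:coh}
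k_a(w)=\bigcap\{v\in W:k_a(v)=k_a(w)\}.
\end{equation}
\end{definition}

Each $R_a$ is an equivalence relation, and $\alpha_a$ is constant on its
classes. So $\mathsf K(W)\in\KLM$ by Lemma~\ref{lem:alpha}. Note also
that the inclusion $\subseteq$ in \eqref{eq:coh} holds as soon as
$k_a(v)\subseteq v$ for all $v\in W$.

\begin{lemma}\label{lem:truth}
Let $W$ be coherent and let $w\in W$ be a theory over $X$. Then
$\thy(w_X)=w$ in $\mathsf K(W)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:top}, it suffices to show that $w\Vdash\varphi$ iff
$\varphi\in w$, for all $w\in W$ with $At(\varphi)\subseteq At(w)$. We
use induction on $\varphi$. The atomic and Boolean cases hold by
definition, so let $\varphi=K_a\psi$.

If $At(\psi)\not\subseteq\alpha_a(w)$, then $w\not\Vdash K_a\psi$ by
\eqref{eq:K}, and $K_a\psi\notin w$ by the definition of $\alpha_a$.
Otherwise, the induction hypothesis applies to $\psi$ at every
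$v\in I_a(w)$, since $k_a(w)\subseteq v$. So by \eqref{eq:K},
$w\Vdash K_a\psi$ iff $\psi\in\bigcap I_a(w)$. By \eqref{eq:coh}, this
holds iff $K_a\psi\in w$.\qed
\end{proof}

\section{Equivalence of the Two Model Classes}\label{sec:equiv}

We show that the states of HMS models and the points of models in $\KLM$
realize the same theories.

\subsection{From HMS Models to Kripke Lattices}

\begin{proposition}\label{prop:L}
For any HMS model $\mathsf M$, the set
$W_{\mathsf M}=\{\thy(s):s\in\Omega\}$ is coherent. Hence each state $s$
satisfies the same formulas as the point $(\thy(s),X_s)$ of
$\mathsf K(W_{\mathsf M})\in\KLM$.
\end{proposition}

\begin{proof}
If $\Pi_a(s)\subseteq\sem\varphi$, then
$s\in\Pi_a(s)^\uparrow\subseteq\sem\varphi$ by Gref and
Remark~\ref{rem:events}. So $k_a(\thy(s))\subseteq\thy(s)$ for all $s$,
which gives $\subseteq$ in \eqref{eq:coh}. By Stat and \eqref{eq:hms},
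every $t\in\Pi_a(s)$ has $k_a(\thy(t))=k_a(\thy(s))$. By \eqref{eq:hms},
these theories $\thy(t)$ already intersect to $k_a(\thy(s))$, which
gives $\supseteq$. Now apply Lemma~\ref{lem:truth}.\qed
\end{proof}

\begin{remark}\label{rem:gap}
This transformation replaces the $L$-transform of \cite[Def.~13]{BR20}.
There, the worlds are the states of the top space $T$, and $wR_av$ iff
$v\in\Pi_a(w)^\uparrow$. Contrary to \cite[Prop.~19]{BR20}, that
relation need not be symmetric.

Take one agent, atoms $p,q$ and four spaces: a top $T=\{x,y,z\}$, a
singleton bottom $B$, and incomparable two-element spaces $P$ and $Q$
between them, with $x_P=y_P\neq z_P$ and $x_Q\neq y_Q=z_Q$. Let
$V_{\mathsf M}(p)=(\{x_P\}^\uparrow,P)$,
$V_{\mathsf M}(q)=(\{x_Q\}^\uparrow,Q)$ and
\begin{gather*}
\Pi_a(x)=\Pi_a(y)=\{x,y\},\qquad\Pi_a(x_P)=\{x_P\},\\
\Pi_a(z)=\Pi_a(x_Q)=\Pi_a(z_Q)=Q,
\end{gather*}
with $\Pi_a$ equal to $B$ at the other two states. The five conditions
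hold by inspection. Yet $x\in\Pi_a(z)^\uparrow$ while
$z\notin\Pi_a(x)^\uparrow$.

No other equivalence relation on $T$ would preserve satisfaction. The
state $z$ satisfies $A_aq\wedge\neg A_ap\wedge\neg K_a\neg q$. In $\KLM$,
a world satisfying this has a world satisfying $q\wedge\neg A_ap$ in its
class, by \eqref{eq:K} and \eqref{eq:A} below. But no state in $T$
satisfies $q\wedge\neg A_ap$.
\end{remark}

\subsection{From Kripke Lattices to HMS Models}

In this direction we keep the $H$-transform of \cite{BR20}; see also
\cite[Thm.~3.2(b)]{HR08}. Lemma~\ref{lem:alpha} shortens its
verification.

\begin{definition}
For $\mathsf K\in\KLM$, $H(\mathsf K)$ has the spaces $W_X$, ordered by
inclusion of their indices, the projections $w_X\mapsto w_Y$ for
$Y\subseteq X$, and
\[
\Pi_a(w_X)=I_a(\pi_a(w_X)),\qquad
V_{H(\mathsf K)}(p)=(\{w_{\{p\}}:w\in V(p)\}^\uparrow,\,W_{\{p\}}).
\]
\end{definition}

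\begin{proposition}\label{prop:H}
For any $\mathsf K\in\KLM$, $H(\mathsf K)$ is an HMS model, and each
$w_X$ satisfies the same formulas in $\mathsf K$ and in $H(\mathsf K)$.
\end{proposition}

\begin{proof}
The spaces form a copy of the lattice $2^{At}$, and the projections are
commuting bijections. Fix $w$, and let $C=I_a(w)$ and $Z=\alpha_a(w)$.
Then
\[
\Pi_a(w_X)=\{v_{X\cap Z}:v\in C\},\qquad
\Pi_a(w_X)^\uparrow=\{v_U:v\in C,\ X\cap Z\subseteq U\}.
\]
Conf and Gref hold as $X\cap Z\subseteq X$ and $w\in C$. Stat holds as
each $v\in C$ has the same $C$ and $Z$ as $w$. PPI holds as the second
set can only grow when $X$ shrinks. For PPK, if $Y\subseteq X\cap Z$,
then both $\Pi_a(w_X)_{W_Y}$ and $\Pi_a(w_Y)$ are $\{v_Y:v\in C\}$.

In both models, the formulas satisfied at $w_X$ form a theory over $X$.
The two theories contain the same atoms, and each contains
$K_a\psi\in\Lang_X$ iff $\psi$ holds throughout $I_a(\pi_a(w_X))$ in its
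model. By induction on formulas, they coincide.\qed
\end{proof}

\section{Soundness and Completeness of the HMS Logic}\label{sec:logic}

\begin{definition}\label{def:logic}
$\Logic$ is the logic generated by Table~\ref{tab:logic}. Write
$\Phi\vdash\varphi$ if $\bigwedge_{i=1}^n\varphi_i\to\varphi$ is in
$\Logic$ for some $n\geq0$ and $\varphi_1,\dots,\varphi_n\in\Phi$. The
empty conjunction is $\top$.

For a class of models $\boldsymbol C$, write
$\Phi\vDash_{\boldsymbol C}\varphi$ if $\varphi\in\thy(x)$ for every
state or point $x$ of a model in $\boldsymbol C$ such that
$\Phi\subseteq\thy(x)$ and $At(\varphi)\subseteq At(\thy(x))$.
\end{definition}

For $\Phi=\emptyset$, this is validity in the sense of
\cite{HMS08,BR20}: truth wherever the formula's atoms have truth values.

\begin{table}
\centering
\begin{tabular}{|l@{\qquad}r|}
\hline
$\top$ and all instances of propositional tautologies & \\
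$A_a\neg\varphi\leftrightarrow A_a\varphi$ & (Symmetry)\\
$A_a(\varphi\wedge\psi)\leftrightarrow A_a\varphi\wedge A_a\psi$
 & (Conjunction)\\
$A_a\varphi\leftrightarrow A_aK_b\varphi$ & (Reflection)\\
$K_a\varphi\to\varphi$ & (T)\\
$K_a\varphi\to K_aK_a\varphi$ & (4)\\
From $\varphi$ and $\varphi\to\psi$, infer $\psi$ & (MP)\\
From $\bigwedge_{i=1}^n\varphi_i\to\varphi$, infer
$\bigwedge_{i=1}^nK_a\varphi_i\to K_a\varphi$, & \\
\quad where $n\geq0$ and
$At(\varphi)\subseteq\bigcup_{i=1}^nAt(\varphi_i)$ & (RK)\\
\hline
\end{tabular}
\smallskip
\caption{The system $\Logic$ of \cite{HMS08}, for $a,b\in Ag$.}
\label{tab:logic}
\end{table}

\begin{remark}
The range of $n$ in RK is left unstated in \cite{BR20}. Completeness
requires that it include $0$. Otherwise all theorems would be true under
any Boolean valuation making every $K_a\varphi$ false, and the valid
formula $K_a\top$ would be underivable.
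\end{remark}

\begin{lemma}\label{lem:sound}
If $\varphi\in\Logic$, then $w\Vdash\varphi$ for every world $w$ of every
model in $\KLM$.
\end{lemma}

\begin{proof}
By \eqref{eq:K}, the truth value of $K_a\psi$ is constant on
$R_a$-classes. So if $At(\psi)\subseteq\alpha_a(w)$, then $a$ knows at
$w$ whichever of $K_a\psi$ and $\neg K_a\psi$ is true there. If
$At(\psi)\not\subseteq\alpha_a(w)$, then both $K_a\psi$ and
$K_a\neg K_a\psi$ fail at $w$. This gives axiom 4 and
\begin{equation}\label{eq:A}
w\Vdash A_a\psi\quad\text{iff}\quad At(\psi)\subseteq\alpha_a(w),
\end{equation}
from which Symmetry, Conjunction and Reflection follow. T holds by
reflexivity. Tautologies and MP are sound as satisfaction at $w_{At}$ is
classical. For RK, suppose its premise holds at all worlds and
$w\Vdash K_a\varphi_i$ for all $i$. Then $\varphi$ holds throughout
$I_a(w)$, and $At(\varphi)\subseteq\alpha_a(w)$ by the side condition. So
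$w\Vdash K_a\varphi$.\qed
\end{proof}

For completeness, we restrict ordinary maximal consistent subsets of
$\Lang$ to all sublanguages.

\begin{lemma}\label{lem:can}
The following set is coherent:
\[
W^c=\{\Gamma\cap\Lang_X:\Gamma\text{ is maximal $\Logic$-consistent and }
X\subseteq At\}.
\]
\end{lemma}

\begin{proof}
The members of $W^c$ are theories, and $W^c\neq\emptyset$ as $\Logic$ is
consistent by Lemma~\ref{lem:sound}. By T, $k_a(v)\subseteq v$ for all
$v\in W^c$, which gives $\subseteq$ in \eqref{eq:coh}.

For $\supseteq$, fix $w=\Gamma\cap\Lang_X$, and put $k=k_a(w)$ and
$Y=At(k)\subseteq X$. For $\psi\in\Lang_Y$, we have $\psi\in k$ iff
$K_a\psi\in\Gamma$. We claim that for all $\psi\in\Lang_Y$:
\begin{enumerate}
\item[$i)$] if $k\vdash\psi$, then $\psi\in k$;
\item[$ii)$] if $\psi\in k$, then $K_a\psi\in k$, and if $\psi\notin k$,
then $\neg K_a\psi\in k$.
\end{enumerate}
For $i)$, take finitely many members of $k$ that provably imply $\psi$.
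Add finitely many more, so that they jointly contain all atoms of
$\psi$. Then RK gives $K_a\psi\in\Gamma$.

The first half of $ii)$ is axiom 4. For the second, $i)$ puts the
tautology $\neg(\psi\wedge\neg\psi)$ in $k$, so
$A_a\neg(\psi\wedge\neg\psi)\in\Gamma$. By Symmetry and Conjunction,
$A_a\psi\in\Gamma$. As $K_a\psi\notin\Gamma$, this means that
$K_a\neg K_a\psi\in\Gamma$.

Now let $\varphi\notin k$. If $\varphi\in\Lang_Y$, then $k\nvdash\varphi$
by $i)$, and we choose a maximal consistent
$\Delta\supseteq k\cup\{\neg\varphi\}$. If $\varphi\notin\Lang_Y$, let
$\Delta=\Gamma$. In both cases $k\subseteq\Delta$, and
$v=\Delta\cap\Lang_Y$ is a member of $W^c$ that omits $\varphi$. By
$ii)$, for $\psi\in\Lang_Y$ we have $K_a\psi\in\Delta$ iff $\psi\in k$.
That is, $k_a(v)=k$. So $\varphi$ is not in the right-hand side of
\eqref{eq:coh}.\qed
\end{proof}

\begin{theorem}\label{thm:main}
$\Logic$, with RK for all $n\geq0$, is sound and strongly complete for
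$\KLM$: for all $\Phi\cup\{\varphi\}\subseteq\Lang$,
$\Phi\vdash\varphi$ iff $\Phi\vDash_{\KLM}\varphi$.
\end{theorem}

\begin{proof}
\emph{Soundness:} Let $\Phi\vdash\varphi$, $\Phi\subseteq\thy(w_X)$ and
$\varphi\in\Lang_X$. By Lemma~\ref{lem:top}, $w_{At}$ satisfies $\Phi$. By
Lemma~\ref{lem:sound}, it satisfies $\varphi$. By Lemma~\ref{lem:top}
again, so does $w_X$.

\emph{Completeness:} If $\Phi\nvdash\varphi$, extend
$\Phi\cup\{\neg\varphi\}$ to a maximal consistent set $\Gamma$, which is
a member of $W^c$. By Lemmas \ref{lem:truth} and \ref{lem:can}, the point
$\Gamma_{At}$ of $\mathsf K(W^c)\in\KLM$ satisfies $\Phi$ and
$\neg\varphi$.\qed
\end{proof}

HMS' theorem, which \cite{BR20} takes as its starting point, now follows.

\begin{corollary}[\cite{HMS08}]
$\Logic$, with RK for all $n\geq0$, is sound and strongly complete for
the class of HMS models.
\end{corollary}

\begin{proof}
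The relation $\vDash_{\boldsymbol C}$ depends only on which theories are
realized in $\boldsymbol C$. By Propositions \ref{prop:L} and
\ref{prop:H}, these are the same for HMS models and $\KLM$. Apply
Theorem~\ref{thm:main}.\qed
\end{proof}

\section{Concluding Remarks}\label{sec:end}

Completeness for $\KLM$ and the passage from HMS models to $\KLM$ both
come down to equation \eqref{eq:coh}. In both cases, the witness to an
agent's ignorance is a theory in her own vocabulary. This is what keeps
Lemma~\ref{lem:can} short: the set $\Delta$ may credit the agent with
knowledge involving new atoms, and intersecting it with $\Lang_Y$
discards exactly that surplus.

The completeness argument never uses Reflection. The system without it
is therefore complete too, and Reflection, being valid, is derivable
from the rest of Table~\ref{tab:logic} for any number of agents. The
single-agent analogue for the system of \cite{MR99} is noted in
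\cite{HR08}.

The construction always produces equivalence relations, and it concerns
explicit knowledge only. It does not address Kripke lattice models with
weaker relations, or the language with implicit knowledge. For these,
see \cite{BR21}.

\end{document}
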